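\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand\Re{\operatorname{Re}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\Prob}(1)}
\renewcommand{\d}{\, d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sums of many random polynomials]{Sums of many random polynomials with independent roots: Poisson, stable, and Gaussian zeros}
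\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, at scale $n^{-1/2}$, the zeros of a sum of $m=m(n)$ independent monic polynomials of degree $n$ whose roots are iid with a common compactly supported law $\mu$. If $\mu$ has a bounded density, $\log m=o(n)$, and $(\log m)(\log n)^2/n\to\kappa\in[0,\infty]$, then the zeros near a continuity point of the density converge to a Poisson process. Its intensity is the density times an explicit factor, which falls from one to zero as $\kappa$ increases. The missing zeros condense on the edges of a random tessellation. If $\log m\sim\alpha n$ and the support of $\mu$ has at least three points, we find the local limit at almost every point, for all $\alpha>0$ except at most two critical values depending on the point. For small $\alpha$ it is the zero set of a $\theta$-stable random entire function with $0<\theta<2$. For larger $\alpha$ it is the zero set of the Gaussian entire function, or it is empty. The stable zero sets are stationary. In the nondegenerate case, which includes every $\mu$ with a density, they are number rigid, although their hole probabilities decay only exponentially in the area.
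\end{abstract}

\maketitle

\section{Introduction}

Fix a probability measure $\mu$ on the complex plane. Add together $m$ independent monic polynomials of degree $n$, each having independent and identically distributed (iid) roots with law $\mu$.

\begin{question}\label{question}
What does the zero set of the sum look like at the scale of individual zeros, and for which $m$ is it inherited from the roots of the summands?
\end{question}

Locating the zeros of a sum from the roots of its terms is a classical problem; see \cite{M}. Its probabilistic version is due to O'Rourke and Reddy \cite{OR}. For fixed $m$, and under mild conditions on the root distributions, they showed that the logarithmic potential of the limiting zero distribution is the maximum of the potentials of the summands. Kraus, Michelen, and O'Rourke \cite{KMO} removed the conditions on the supports and allowed unequal degrees. Both papers concern the macroscopic distribution for fixed $m$, where identically distributed summands simply give back $\mu$. Here we compute local limits, and we let $m$ grow with $n$. The answer to Question \ref{question} changes several times as $m$ increases, and it involves a family of stationary point processes which, to our knowledge, has not been studied before.

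\subsection{Main results}

Throughout, $\mu$ is a compactly supported probability measure on $\C$, the random variable $X$ has law $\mu$, and $a:=\E X$. Let $X_{i,k}$, $i,k\geq1$, be independent copies of $X$, let $m=m(n)\geq2$, and put
\[ p_{n,k}(u):=\prod_{i=1}^n(u-X_{i,k}),\qquad S_n:=\sum_{k=1}^m p_{n,k}. \]
Denote the zeros of $S_n$ by $z_1^{(n)},\ldots,z_n^{(n)}$. We fix $z\in\C$ and study the point process
\[ \Z_n:=\sum_{i=1}^n\delta_{\sqrt n(z_i^{(n)}-z)}. \]
Convergence of random measures means convergence in distribution for the vague topology, and $\lambda$ is Lebesgue measure on $\C$.

Our first result shows that the sum forgets the roots of its summands when $\log m$ is of order $n/\log^2n$.

\begin{theorem}\label{thm:poisson}
Let $\mu$ have a bounded density $f$ which is continuous at $z$. Assume that $\log m=o(n)$ and that $(\log m)(\log n)^2/n\to\kappa\in[0,\infty]$. Put
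\[ \sigma^2:=\Var\log|z-X|,\qquad q:=\exp\Big(-\sqrt{\kappa/(2\sigma^2)}\Big)\in[0,1]. \]
Then $\Z_n$ converges to the Poisson process with intensity $qf(z)\lambda$. Moreover, if $k_*$ is the index which maximizes $|p_{n,k}(z)|$, then for every continuous compactly supported $\varphi$,
\begin{equation}\label{eq:pairing}
\int\varphi\d\Z_n-\sum_{i=1}^n\varphi\big(\sqrt n(X_{i,k_*}-z)\big)\longrightarrow0
\end{equation}
in probability.
\end{theorem}

This includes the case of fixed $m$, where $q=1$. When $q<1$, a proportion $1-q$ of the zeros is missing from the limit. These zeros are found in a slightly larger window. Let $\tau_1>\tau_2>\cdots$ be the points of a Poisson process on $\R$ with intensity $e^{-x}\d x$.

\begin{theorem}\label{thm:walls}
In the setting of Theorem \ref{thm:poisson}, assume also that $m\to\infty$, and put $\vartheta_n:=\sqrt{2\log m/(n\sigma^2)}$. Let $\xi_1,\xi_2,\ldots$ be iid rotationally invariant complex Gaussian variables with $\E|\xi_j|^2=2\pi(1-q)f(z)$, independent of $(\tau_j)$, and let
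\[ T(w):=\max_{j\geq1}\big(\tau_j+\Re(\xi_jw)\big). \]
Then
\[ \vartheta_n\sum_{i=1}^n\delta_{\sqrt{n\vartheta_n}(z_i^{(n)}-z)}\longrightarrow qf(z)\lambda+\frac1{2\pi}\Delta T, \]
where $\Delta$ is the distributional Laplacian.
\end{theorem}

\begin{remark}
For all $R$ and $x$, the number of $j$ with $\tau_j+R|\xi_j|>x$ has finite mean. So $T$ is convex and piecewise affine, and $\Delta T$ lives on the edges between its cells of linearity. If $(1-q)f(z)>0$, these cells form, up to scale, the Laguerre tessellation dual to the Gaussian--Delaunay tessellation of Gusakova, Kabluchko, and Th\"ale \cite{GKT}. Since $\E T(w)=\E T(0)+\frac14\E|\xi_1|^2|w|^2$, the mean of $\frac1{2\pi}\Delta T$ is $(1-q)f(z)\lambda$. This is exactly the missing intensity.
\end{remark}

For exponentially many summands we need no density. The limits are built from the following functions.

\begin{definition}\label{def:stable}
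Let $0<\theta<2$, and let $Q$ be a nonnegative quadratic form on $\C\cong\R^2$. Let $\xi$ be the centered Gaussian vector in $\C\cong\R^2$ with $\E(\Re\xi w)^2=Q(w)$ for all $w$. The \emph{stable entire function} with parameters $\theta,Q$ is
\begin{equation}\label{eq:F}
F_{\theta,Q}(w):=\sum_{j\geq1}\zeta_j\,e^{\tau_j/\theta}\,e^{\xi_jw}.
\end{equation}
Here the $\xi_j$ are copies of $\xi$, the $\zeta_j$ are uniform on the unit circle $\T$, and all of them are independent of each other and of $(\tau_j)$. We write $\Z_{\theta,Q}$ for the counting measure of its zeros.
\end{definition}

The sums over $-K<\tau_j\leq0$ form a martingale in $K$ with values in $L^2$ of any disk. It has bounded second moment because $\theta<2$. Hence \eqref{eq:F} almost surely converges locally uniformly.

\begin{definition}\label{def:regular}
We call $z$ \emph{regular} if $\E|z-X|^{t-2}<\infty$ for every $t>0$, and if $|z-X|^{is}e^{ij\arg(z-X)}$ is not almost surely constant for any $(s,j)\in(\R\times\mathbb Z)\setminus\{(0,0)\}$.
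\end{definition}

If $\supp\mu$ has at least three points, then almost every $z$ is regular. If $\mu$ has a bounded density, then every $z$ is (Lemma \ref{lemma:regular}). For regular $z$ and $t\geq0$, define
\[ \psi(t):=\log\E|z-X|^t,\qquad d\mu_t(x):=e^{-\psi(t)}|z-x|^t\d\mu(x), \]
and $H(t):=t\psi'(t)-\psi(t)$. Then $H(0)=0$ and $H'(t)=t\psi''(t)>0$ for $t>0$. The two critical values at $z$ are
\[ \alpha_G:=H(2),\qquad \alpha_0:=\inf_{1<t\leq2}\frac{\psi(t)-t\log|z-a|}{t-1}\in(0,\infty]. \]
To see that $\alpha_0>0$, note that $\log|z-a|\leq\psi(1)$, so convexity of $\psi$ gives $\alpha_0\geq H(1)$.

\begin{theorem}\label{thm:exp}
Let $z$ be regular, and assume that $(\log m)/n\to\alpha\in(0,\infty]$.
\begin{enumerate}[(i)]
\item If $\alpha<\min\{\alpha_G,\alpha_0\}$, then $\Z_n$ converges to $\Z_{\theta,Q}$. Here $\theta\in(0,2)$ solves $H(\theta)=\alpha$ and, with $\tilde X$ having law $\mu_\theta$,
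\begin{equation}\label{eq:Q}
Q(w):=\min_{c\in\R}\Var\Big(\Re\frac{w}{z-\tilde X}-c\log|z-\tilde X|\Big).
\end{equation}
\item If $\alpha_G<\alpha<\alpha_0$, then $\Z_n$ converges to the zeros of the Gaussian entire function with covariance $\exp(\varrho w\overline{w'})$, where $\varrho:=\E|X-a|^2/(\E|z-X|^2)^2$.
\item If $\alpha>\alpha_0$, then with probability tending to one, $S_n$ has no zeros in a fixed neighborhood of $z$.
\end{enumerate}
\end{theorem}

The form \eqref{eq:Q} is positive definite if $\mu$ has a density. It is nonzero for almost every $z$ as soon as $\supp\mu$ has three points (Lemma \ref{lemma:regular}). Thus (i) gives a nontrivial limit even for summands with only three distinct roots. We do not treat the cases $\alpha=\alpha_0$ and $\alpha=\alpha_G<\alpha_0$.

Our last result describes the limits in (i).

\begin{theorem}\label{thm:stable}
Let $\theta$, $Q$, and $\xi$ be as in Definition \ref{def:stable}. Then $\Z_{\theta,Q}$ is translation invariant in law, with intensity $\theta\,\E|\xi|^2/(2\pi)$. If $Q$ is positive definite, then the following also hold.
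\begin{enumerate}[(i)]
\item There is a constant $C=C(\theta,Q)$ such that, for all $\varphi\in C_c^\infty(\C)$,
\[ \Var\int\varphi\d\Z_{\theta,Q}\leq C\int|\Delta\varphi|^2\d\lambda. \]
The process is number rigid: the number of zeros in a bounded Borel set is almost surely determined by the zeros outside it.
\item As $R\to\infty$,
\[ \log\Prob\big(F_{\theta,Q}\text{ has no zeros in }\{w:Q(w)\leq R^2\}\big)\sim-\tfrac12\theta^2R^2. \]
\end{enumerate}
\end{theorem}

\begin{remark}
The zeros of the Gaussian entire function (see \cite{HKPV}) also satisfy (i), by \cite{ST1,GP}, but the logarithm of their hole probability is of order $-R^4$ \cite{ST3}. If $Q$ is rotationally invariant, the right side in (ii) is $-\theta/2$ times the expected number of zeros in the disk. So in this case different values of $\theta$ give different processes, even after rescaling.
\end{remark}

\begin{example}
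Let $\mu$ be uniform on the unit disk, and let $z=0$. Then $\psi(t)=-\log(1+t/2)$, so $\sigma^2=1/4$, $\alpha_G=\log2-1/2$, and $\alpha_0=\infty$. In Theorem \ref{thm:poisson} the limit is Poisson with intensity $e^{-\sqrt{2\kappa}}/\pi$. For $0<\alpha<\alpha_G$ the limit is $\Z_{\theta,Q}$, where
\[ \alpha=\log\Big(1+\frac\theta2\Big)-\frac\theta{\theta+2},\qquad Q(w)=\frac{\theta+2}{2\theta}|w|^2, \]
and its intensity is $(1+\theta/2)/\pi$. Every index $\theta\in(0,2)$ occurs. For $\alpha_G<\alpha<\infty$ we obtain Gaussian zeros with intensity $2/\pi$.
\end{example}

\subsection{Comparison to free probability and the random energy model}

O'Rourke and Reddy \cite{OR} view their maximum rule as an analogue of the free additive convolution. The rule is idempotent, so it has no nontrivial limit theorem for identically distributed terms. Theorem \ref{thm:exp} gives a stable limit theorem and a central limit theorem at the local scale. The limits are fixed points of addition, since a sum of $r$ independent copies of $F_{\theta,Q}$ has the law of $r^{1/\theta}F_{\theta,Q}$.

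The single value $S_n(z)$ is the partition function of a random energy model with complex energies. Such a sum is governed by its largest terms, by its Gaussian fluctuations, or by its mean. For Gaussian energies these three phases were predicted by Derrida \cite{D} and established by Kabluchko and Klimovsky \cite{KK}, who found the Gaussian entire function in the second phase and isotropic stable one-point laws in the first. For stable limits of sums of positive random exponentials see \cite{BBM,CM}, and for a recent use of the model for sums of products of random matrices see \cite{HH}.

Parts (ii) and (iii) of Theorem \ref{thm:exp} are the counterparts of results in \cite{KK}. Part (i) behaves differently. In the corresponding phase of \cite{KK} each term is determined by one real number, and a compact set contains only a bounded number of zeros, those of a Poisson zeta function. Here the logarithmic derivative of a summand still fluctuates when its modulus is given, and this produces zeros at spacing $n^{-1/2}$. The transition in Theorems \ref{thm:poisson} and \ref{thm:walls} is caused by the roots of the summands, and has no counterpart in \cite{KK}.

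The series \eqref{eq:F} is a LePage series \cite{SaT}. The proof that its zeros are stationary is the change of measure used for max-stable fields in \cite{KSH}.

\subsection{Notation}

Limits are taken as $n\to\infty$ unless we say otherwise. Both $A\ll B$ and $A=O(B)$ mean that $|A|\leq CB$ for large $n$. Constants may depend on $\mu$, $z$, $\alpha$, and a radius $R$ once it is fixed, but not on the truncation level $K$. The symbol $\op$ stands for a quantity tending to zero in probability. We write $B(w,r)$ for the open disk with center $w$ and radius $r$, $B(r):=B(0,r)$, and $\E[Y;A]:=\E[Y\one_A]$.

\subsection{Overview of the proofs and outline of the paper}\label{sec:overview}

By translation we take $z=0$ in the proofs of Theorems \ref{thm:poisson}, \ref{thm:walls}, and \ref{thm:exp}. Their common ingredient is a description of the summands which are largest at the origin. Suppose that
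\begin{equation}\label{eq:standing}
0\text{ is regular},\qquad m\to\infty,\qquad(\log m)/n\to\alpha\in[0,\alpha_G).
\end{equation}
For large $n$ define $\theta_n\in(0,2)$ by $H(\theta_n)=(\log m)/n$, and let $\theta:=\lim\theta_n\in[0,2)$. Since $H(t)\sim\psi''(0)t^2/2$ as $t\to0$, we have $\theta_n\sim\vartheta_n$ when $\alpha=0$, and $\theta_n\sqrt n\to\infty$ in all cases. Put
\[ c_n:=\theta_n\sqrt{2\pi n\psi''(\theta)},\qquad b_n:=n\psi'(\theta_n)-\theta_n^{-1}\log c_n. \]
For a single summand $p(u)=\prod_{i=1}^n(u-X_i)$, define
\[ L:=\log|p(0)|,\quad\omega:=\frac{p(0)}{|p(0)|},\quad h:=\theta_n(L-b_n),\quad N^{(n)}:=\frac{L-n\psi'(\theta_n)}{\sqrt n}. \]
A subscript $k$ on such a quantity means that it is computed from $p_{n,k}$. Let $\Prob^*$ be the measure under which $X,X_1,\ldots,X_n$ are iid with law $\mu_{\theta_n}$. Since $m=e^{nH(\theta_n)}$, every nonnegative or integrable function $Y$ of $X_1,\ldots,X_n$ satisfies
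\begin{equation}\label{eq:tilt}
m\,\E Y=c_n\,\E^*[e^{-h}Y].
\end{equation}
A statistic is \emph{additive} if it has the form $\sum_{i=1}^n\beta_n(X_i)$.

\begin{theorem}\label{thm:top}
Assume \eqref{eq:standing}, and let $M^{(n)}$ be an additive statistic with values in $\R^d$. Suppose that under $\Prob^*$ the pair $(N^{(n)},M^{(n)})$ converges in distribution to $(N,M+N\mathbf v)$. Here $\mathbf v\in\R^d$ is deterministic, $N$ is centered normal with variance $\psi''(\theta)$, and $M$ is independent of $N$ with a nowhere vanishing characteristic function. Then for every $K$,
\[ \sum_{k\leq m:\,h_k>-K}\delta_{(h_k,\omega_k,M_k^{(n)})}\longrightarrow\sum_{j:\,\tau_j>-K}\delta_{(\tau_j,\zeta_j,M_j)} \]
in distribution, for the weak topology on finite measures. The $M_j$ are iid copies of $M$, independent of $(\tau_j)$ and $(\zeta_j)$.
\end{theorem}

The proof, in Section \ref{sec:top}, combines the tilting of Bahadur and Ranga Rao \cite{BR} with the Fourier method for nonlattice local limit theorems \cite{Stone}, \cite[Chapter 10]{Breiman}. Section \ref{sec:main} proves Theorems \ref{thm:exp}, \ref{thm:poisson}, and \ref{thm:walls}. There $M^{(n)}$ is either a slope of $\log p$ or a statistic of the roots near the origin, and the main task is to control the remaining summands. The factor $q$ arises because tilting multiplies the density of roots at distance $n^{-1/2}$ from the origin by about $n^{-\theta_n/2}$. Section \ref{sec:stable} proves Theorem \ref{thm:stable}, and the appendix treats regular points.

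\section{Proof of Theorem \ref{thm:top}}\label{sec:top}

\subsection{Preliminary results}

We assume \eqref{eq:standing} in this section. For a real random variable $Y$ let $\Le(Y,t):=\sup_x\Prob(|Y-x|\leq t)$. We use two classical bounds \cite{Petrov}, in which $C$ is an absolute constant and $t>0$. The Kolmogorov--Rogozin inequality for iid variables is
\begin{equation}\label{eq:KR}
\Le(Y_1+\cdots+Y_n,t)\leq C\big(n(1-\Le(Y_1,t))\big)^{-1/2},
\end{equation}
and Esseen's inequality is
\begin{equation}\label{eq:esseen}
\Le(Y,t)\leq Ct\int_{|s|\leq1/t}|\E e^{isY}|\d s.
\end{equation}

\begin{lemma}\label{lemma:char}
Let $\chi_n(s,j):=\E^*[|X|^{is}e^{ij\arg X}]$. For every $S>0$ and $j\in\mathbb Z$ there is $c>0$ such that, for $|s|\leq S$ and large $n$,
\[ 1-|\chi_n(s,j)|^2\geq\begin{cases}cs^2,&j=0,\\c,&j\neq0.\end{cases} \]
\end{lemma}

\begin{proof}
The left side is the integral of $1-\cos(s\log|x/x'|+j\arg(x/x'))$ against $\mu_{\theta_n}\otimes\mu_{\theta_n}$. Let $d(s,j)$ be the same integral for $\mu_2$. Since $\theta_n\leq2$ and $\mu$ has compact support, $\mu_{\theta_n}\geq c'\mu_2$ for a constant $c'>0$. It therefore suffices to bound $d$ from below. This function is continuous in $s$. It is positive off $(0,0)$ by regularity, because $\mu_2$ is equivalent to $\mu$. Finally, $d(s,0)\sim\psi''(2)s^2$ as $s\to0$.
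\end{proof}

\begin{lemma}\label{lemma:conc}
There is $\delta>0$ with the following property. Let $0\leq r\leq2$ and $|u|\leq\delta/2$ satisfy $\E^*|1-u/X|^r\leq2$, and put $Y:=|p(u)/p(0)|^r$. Then, uniformly in $r$, $u$, intervals $I$, and $x\in\R$,
\begin{equation}\label{eq:conc}
\E^*[Y;L\in I]\ll\frac{1+|I|}{\sqrt n}\,\E^*Y,\qquad c_n\,\E^*[Y;x<h\leq x+1]\ll\E^*Y.
\end{equation}
For $r=0$ these bounds also hold conditionally on any $\lceil n/2\rceil$ or fewer of the $X_i$.
\end{lemma}

\begin{proof}
By regularity, $\log|X|$ is nondegenerate. So there are $\delta,t>0$ and two subsets of $\{|x|\geq\delta\}$ of positive $\mu$-measure, such that the values of $\log|x|$ on one are more than $2t$ away from those on the other. Under the measure $Y\d\Prob^*/\E^*Y$, the $X_i$ are iid with law proportional to $|1-u/x|^r\d\mu_{\theta_n}(x)$. On $\{|x|\geq\delta\}$ this law is at least a constant times $\mu$. Hence $1-\Le(\log|X_1|,t)$ is bounded below. Cover $I$ by $O(1+|I|)$ intervals of length $2t$ and apply \eqref{eq:KR} to get the first bound. The second is the case $|I|=1/\theta_n\geq1/2$. For the last claim, apply \eqref{eq:KR} to the remaining variables.
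\end{proof}

Consider an additive statistic $\sum_i\beta_n(X_i)$ with values in a separable normed space. We call it \emph{negligible} if its sums over $i\leq n/2$ and over $i>n/2$ both tend to zero in $\Prob^*$-probability.

\begin{lemma}\label{lemma:negligible}
If $Y^{(n)}$ is negligible, then $\max_{k:\,h_k>-K}\|Y_k^{(n)}\|=\op$ for every $K$.
\end{lemma}

\begin{proof}
Let $Y'$ and $Y''$ be the two half sums. Condition on the variables in $Y'$, and use \eqref{eq:tilt} and Lemma \ref{lemma:conc}:
\[ m\,\Prob(h>-K,\|Y'\|>\eps)=c_n\,\E^*[e^{-h};h>-K,\|Y'\|>\eps]\ll e^K\,\Prob^*(\|Y'\|>\eps). \]
The right side tends to zero. The same holds for $Y''$, and the union bound finishes the proof.
\end{proof}

\subsection{The local limit}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Let $G(x)=\frac1{2\pi}\int\hat G(s)e^{isx}\d s$ be an integrable function with $\hat G$ supported in $[-S,S]$. We claim that, for $j\in\mathbb Z$ and $\eta\in\R^d$,
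\begin{equation}\label{eq:llt}
c_n\,\E^*\big[G(h)\omega^je^{i\langle\eta,M^{(n)}\rangle}\big]\longrightarrow\one_{j=0}\,\E e^{i\langle\eta,M\rangle}\int_\R G(x)\d x.
\end{equation}
Since $h=\theta_n\sqrt nN^{(n)}+\log c_n$, the left side equals
\begin{equation}\label{eq:fourier}
\sqrt{\frac{\psi''(\theta)}{2\pi}}\int_\R\hat G\Big(\frac t{\theta_n\sqrt n}\Big)e^{it\log c_n/(\theta_n\sqrt n)}\,\E^*\big[e^{itN^{(n)}}\omega^je^{i\langle\eta,M^{(n)}\rangle}\big]\d t,
\end{equation}
and the integrand vanishes for $|t|>2S\sqrt n$. Write $M^{(n)}=\sum_i\beta_n(X_i)$ and
\[ d_n(s,j,\eta):=1-\big|\E^*\big[|X|^{is}e^{ij\arg X}e^{i\langle\eta,\beta_n(X)\rangle}\big]\big|^2. \]
The expectation in \eqref{eq:fourier} has modulus at most $\exp(-\frac n2d_n(t/\sqrt n,j,\eta))$. Express $d_n$ as a double integral, as in Lemma \ref{lemma:char}, and use $1-\cos A\leq2(1-\cos(A+B))+2(1-\cos B)$. This gives
\[ d_n(s,j,\eta)\geq\tfrac12d_n(s,j,0)-d_n(0,0,\eta). \]
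The last term is $O_\eta(1/n)$, because $|\E^*e^{i\langle\eta,M^{(n)}\rangle}|$ has a positive limit. By Lemma \ref{lemma:char}, the integrand in \eqref{eq:fourier} is therefore at most $Ce^{-cn}$ if $j\neq0$, and at most $Ce^{-ct^2}$ if $j=0$. This proves \eqref{eq:llt} for $j\neq0$. For $j=0$, note that $\log c_n=o(\theta_n\sqrt n)$. Dominated convergence gives the limit
\[ \hat G(0)\,\E e^{i\langle\eta,M\rangle}\sqrt{\frac{\psi''(\theta)}{2\pi}}\int_\R e^{-\psi''(\theta)(t+\langle\eta,\mathbf v\rangle)^2/2}\d t=\hat G(0)\,\E e^{i\langle\eta,M\rangle}, \]
as claimed.

The function $G_0(x):=(\sin^2x+\sin^2(\sqrt2x))/x^2$ is strictly positive and integrable, and its Fourier transform has compact support. Apply \eqref{eq:llt} to $G_0(x)e^{isx}$ for all $s$, and use L\'evy's continuity theorem on $\R\times\T\times\R^d$. The image of $c_nG_0(h)\d\Prob^*$ under $(h,\omega,M^{(n)})$ then converges weakly to the product of $G_0(x)\d x$, the uniform law on $\T$, and the law of $M$.

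Multiply by the bounded function $e^{-x}\one_{-K<x\leq K'}/G_0(x)$ and use \eqref{eq:tilt}. By \eqref{eq:conc}, $m\Prob(h>K')\ll e^{-K'}$, so we may let $K'\to\infty$. We find that $m$ times the law of $(h,\omega,M^{(n)})$, restricted to $\{h>-K\}$, converges weakly to the intensity of the claimed Poisson limit. The summands are iid. So the number of $k$ with $h_k>-K$ is binomial with a convergent mean, and given this number the corresponding triples are iid with a convergent law. This proves the theorem.
\end{proof}

\section{Proof of the limit theorems}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:exp}(i)}

Here \eqref{eq:standing} holds with $\theta>0$. For large $n$ we have $d\mu_{\theta_n}\leq C|x|^{\theta/2}\d\mu$. By regularity, $|X|^{-2}$ and $\log^2|X|$ are therefore uniformly integrable under $\Prob^*$. Fix $R$, and define
\[ A_n(w):=\exp\Big(\sqrt n\,w\,\E^*X^{-1}+\frac{w^2}2\E^*X^{-2}\Big),\qquad g(w):=A_n(w)\frac{p(w/\sqrt n)}{p(0)}. \]
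Then $\Z_n$ is the counting measure of the zeros of
\[ F_n(w):=e^{-b_n}A_n(w)S_n(w/\sqrt n)=\sum_{k=1}^m\omega_ke^{h_k/\theta_n}g_k(w). \]
We have
\[ \E^*\Big|1-\frac w{\sqrt nX}\Big|^2=1-\frac2{\sqrt n}\Re(w\,\E^*X^{-1})+\frac{|w|^2}n\E^*|X|^{-2}. \]
The inequality $1+x\leq e^x$ gives $\E^*|g(w)|^2\ll1$ for $|w|\leq R$. By Lemma \ref{lemma:conc},
\begin{equation}\label{eq:gconc}
\E^*[|g(w)|^2;L\in I]\ll\frac{1+|I|}{\sqrt n},\qquad c_n\,\E^*[|g(w)|^2;x<h\leq x+1]\ll1.
\end{equation}

The summands carry no random signs, so cancellation in their truncated means has to come from the phase $\omega$. The next lemma provides it.

\begin{lemma}\label{lemma:phase}
Uniformly over $|w|\leq R$ and all intervals $I\subset\R$,
\[ \E^*[\omega g(w);L\in I]=o(n^{-1/2}). \]
\end{lemma}

\begin{proof}
Since $\E^*L^2\ll n^2$, the Cauchy--Schwarz inequality gives $\E^*[|g(w)|;|L|>n^2]\ll1/n$. So we may assume that $I\subset[-n^2,n^2]$. Let $U$ be independent of the roots, with density proportional to $(\sin x/x)^4$. Then $\E|U|<\infty$, and the characteristic function of $U$ vanishes outside $[-4,4]$. Fix $\eps\in(0,1)$. By Lemma \ref{lemma:char}, for $|s|\leq4/\eps$ and large $n$,
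\[ |\E^*[\omega g(w)e^{isL}]|\leq e^{O(\sqrt n)}\big(|\chi_n(s,1)|+O(n^{-1/2})\big)^n\leq e^{-c_\eps n}. \]
By Fourier inversion, $\E^*[\omega g(w);L+\eps U\in I]$ is exponentially small.

Replacing $L+\eps U$ by $L$ changes the indicator only if $|L-x|\leq\eps|U|$ for an endpoint $x$ of $I$. Call this event $\Omega_x$. By \eqref{eq:gconc}, $\E^*[|g(w)|^2;\Omega_x]\leq Cn^{-1/2}$. By \eqref{eq:esseen}, and Lemma \ref{lemma:char} applied separately on $|s|\leq1$ and on $1\leq|s|\leq1/\eps$,
\[ \Prob^*(\Omega_x)\leq(1+\E|U|)\Le(L,\eps)\leq(C\eps+o(1))n^{-1/2}. \]
In both bounds $C$ is independent of $\eps$. The Cauchy--Schwarz inequality gives $\limsup\sqrt n\,\E^*[|g(w)|;\Omega_x]\leq C\sqrt\eps$, uniformly in $x$ and $w$. Now let $\eps\to0$.
\end{proof}

For $K>0$ write $F_n=F_n^++F_n^-$, where $F_n^+$ contains the terms with $h_k>-K$.

\emph{The large terms.} Let $\xi^{(n)}:=-n^{-1/2}\sum_i(X_i^{-1}-\E^*X^{-1})$. By the Lindeberg theorem, under $\Prob^*$ the pair $(N^{(n)},\xi^{(n)})$ converges to the centered Gaussian vector with the covariance of $(\log|\tilde X|,-1/\tilde X)$. By linear regression this vector has the form $(N,\xi+N\mathbf v)$, where $\xi$ is independent of $N$ and has the quadratic form \eqref{eq:Q}. So Theorem \ref{thm:top} applies with $M=\xi$. Next put
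\[ Y_2:=n^{-1}\sum_i(X_i^{-2}-\E^*X^{-2}),\qquad Y_3:=n^{-3/2}\sum_i|X_i|^{-3}. \]
Uniform integrability of $|X|^{-2}$ gives the weak law of large numbers and shows that $n^{-1/2}\max_i|X_i|^{-1}\to0$ in $\Prob^*$-probability. Hence $Y_2$ and $Y_3$ are negligible. If $Y_3\leq(2R)^{-3}$, Taylor expansion of the logarithm gives
\[ g(w)=\exp\big(\xi^{(n)}w+O(|Y_2|+Y_3)\big),\qquad|w|\leq R. \]
By Lemma \ref{lemma:negligible} and Theorem \ref{thm:top}, $F_n^+$ converges in distribution, uniformly on $B(R)$, to the part of the series \eqref{eq:F} with $\tau_j>-K$.

\emph{The small terms.} Let $|w|\leq R$. By \eqref{eq:tilt} and \eqref{eq:gconc}, and since $\theta<2$,
\[ \Var F_n^-(w)\leq c_n\,\E^*[e^{(2/\theta_n-1)h}|g(w)|^2;h\leq-K]\ll e^{-cK}. \]
We claim that $\E F_n^-(w)\to0$ uniformly in $w$, for each fixed $K$. If $\theta_n\leq1$, write
\[ \E F_n^-(w)=c_n\,\E^*[\omega g(w)e^{(1/\theta_n-1)h};h\leq-K]. \]
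The function $e^{(1/\theta_n-1)x}\one_{x\leq-K}$ takes values in $[0,1]$, and its superlevel sets are intervals. The claim follows by integrating Lemma \ref{lemma:phase} over the levels.

If $\theta_n>1$, the same argument applies to $e^{(1/\theta_n-1)x}\one_{x>-K}\leq e^K$ and gives $\E F_n^+(w)\to0$. It remains to bound
\[ \E F_n(w)=me^{-b_n}A_n(w)(w/\sqrt n-a)^n, \]
and we may assume $\theta\geq1$. As $b_n/n\to\psi'(\theta)=(\alpha+\psi(\theta))/\theta$, this mean is exponentially small provided that
\[ (\theta-1)\alpha<\psi(\theta)-\theta\log|a|. \]
For $\theta>1$ this follows from $\alpha<\alpha_0$. For $\theta=1$ it says that $|\E X|<\E|X|$, which holds by regularity. The claim is proved.

Thus $\limsup_n\E\int_{B(R)}|F_n^-|^2\d\lambda\ll e^{-cK}$. By the mean value inequality, the same bound holds for $\limsup_n\E\sup_{B(R/2)}|F_n^-|^2$. Letting $n\to\infty$ and then $K\to\infty$, we conclude that $F_n\to F_{\theta,Q}$ in distribution, locally uniformly. The limit is almost surely not the zero function, since $F_{\theta,Q}(0)$ has a density by \eqref{eq:cf} below. Hurwitz's theorem now gives $\Z_n\to\Z_{\theta,Q}$. \qed

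\subsection{Proof of Theorem \ref{thm:exp}(ii) and (iii)}

For (ii), put $v:=\E|X|^2=e^{\psi(2)}$ and
\[ G_n(w):=(mv^n)^{-1/2}\exp\Big(\frac{\sqrt n\,\bar aw}v+\frac{\bar a^2w^2}{2v^2}\Big)S_n(w/\sqrt n). \]
All the following estimates are locally uniform. Since $\alpha<\alpha_0\leq\psi(2)-2\log|a|$, we have $\E G_n\to0$. Next,
\[ \E\,p(u)\overline{p(u')}=(v-u\bar a-\overline{u'}a+u\overline{u'})^n. \]
Expanding the logarithm to second order, and using $|a|^2<v$ to discard the product of the means, we obtain
\[ \Cov(G_n(w),G_n(w'))\longrightarrow\exp\Big(\frac{v-|a|^2}{v^2}w\overline{w'}\Big)=\exp(\varrho w\overline{w'}). \]
The covariance without complex conjugation tends to zero, since $|\E X^2|<v$ by regularity. The sum of the absolute moments of order $2+\eps$ of the $m$ centered terms of $G_n(w)$ is at most
\[ \exp\big(n\big[\psi(2+\eps)-(1+\eps/2)\psi(2)-\alpha\eps/2\big]+o(n)\big). \]
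The bracket is $\eps(\alpha_G-\alpha)/2+O(\eps^2)$, which is negative for small $\eps$. Lyapunov's theorem gives convergence of the finite-dimensional distributions. The bound on second moments gives tightness, by the mean value inequality and Montel's theorem. Hurwitz's theorem then proves (ii).

For (iii), note that $a\neq0$, and choose $t\in(1,2]$ with $(t-1)\alpha>\psi(t)-t\log|a|$. The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum Y_k|^t\leq C\sum\E|Y_k|^t$ for independent centered $Y_k$ and $1\leq t\leq2$. It gives
\[ \E\Big|\frac{S_n(u)}{m(u-a)^n}-1\Big|^t\ll m^{1-t}\Big(\frac{\E|u-X|^t}{|u-a|^t}\Big)^n. \]
By continuity, the right side tends to zero uniformly on some disk $B(2r)$. By the mean value inequality, $S_n(u)/(m(u-a)^n)\to1$ in probability, uniformly on $B(r)$. \qed

\subsection{Estimates for subexponential $m$}\label{sec:sub}

We now take the hypotheses of Theorem \ref{thm:walls}. Then \eqref{eq:standing} holds with $\theta=0$. Let $\ell$ be either $n^{-1/2}$ or $(n\theta_n)^{-1/2}$. In both cases $\ell\to0$, $n\theta_n\ell^2\leq1$ for large $n$, and $\ell^{\theta_n}\to q$. The density $f_n(x)=e^{-\psi(\theta_n)}|x|^{\theta_n}f(x)$ of $\mu_{\theta_n}$ is uniformly bounded, and
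\begin{equation}\label{eq:thin}
f_n(\ell w)\longrightarrow qf(0)\qquad(w\neq0).
\end{equation}
Put $y_w(x):=\log|1-\ell w/x|$ and
\[ D_n(w):=n\theta_n\E^*y_w(X),\qquad V(w):=\theta_n\sum_{i=1}^ny_w(X_i)-D_n(w). \]
For $J\subset\{1,\ldots,m\}$, let
\[ W_J(w):=\theta_n\Big(\log\Big|\sum_{k\in J}p_{n,k}(\ell w)\Big|-b_n\Big)-D_n(w), \]
so that $W_{\{k\}}=h_k+V_k$. The function $D_n$ is continuous, and
\begin{equation}\label{eq:lapD}
\frac1{2\pi}\Delta D_n=n\theta_n\ell^2f_n(\ell w)\d\lambda(w).
\end{equation}
Hence there is a constant $C_0$ such that $W_J+C_0|w|^2$ is subharmonic for every nonempty $J$. For disjoint sets $J_1,\ldots,J_r$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
W_{J_1\cup\cdots\cup J_r}\leq\max_iW_{J_i}+\theta_n\log r.
\end{equation}
Finally, let $J(K):=\{k\leq m:h_k\leq-K\}$, and now define
\[ \xi^{(n)}:=-\theta_n\ell\sum_{i=1}^n\big(X_i^{-1}\one_{|X_i|>\ell}-\E^*[X^{-1};|X|>\ell]\big) \]
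and $E(w):=V(w)-\Re(\xi^{(n)}w)$.

\begin{lemma}\label{lemma:sub}
Fix $R\geq1$ and $K>0$.
\begin{enumerate}[(i)]
\item Simultaneously for all $k$ with $h_k>-K$, we have $E_k(w)=\op$ at each fixed $w$, $\|E_k\|_{L^2(B(R))}=\op$, and $\sup_{B(R)}E_k\leq\op$.
\item $\Prob\big(\sup_{B(R)}W_{J(K)}>-K/4\big)\ll e^{-K/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\Prob^*$, $E(w)$ is a sum of $n$ centered iid terms. Substituting $x=\ell t$, we get for $|w|\leq R$
\[ \E^*E(w)^2\ll n\theta_n^2\ell^2\int_\C\big(\log|1-w/t|+\Re(w/t)\one_{|t|>1}\big)^2\d\lambda(t)\ll\theta_n, \]
because the integrand is $O(|t|^{-4})$ at infinity. So $E$ is negligible, both pointwise and in $L^2$ of every disk, and Lemma \ref{lemma:negligible} gives the first two claims in (i). As $E_k+C_0|w|^2$ is subharmonic, $E_k(w)$ is at most $C_0r^2$ plus the average of $E_k$ over $B(w,r)$. Letting $n\to\infty$ and then $r\to0$ gives the third.

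For (ii), let $|w|\leq R+1$ and $2\theta_n\leq1$. Then $e^{2\theta_ny_w(x)}\leq1+\ell|w|/|x|$, so $\E^*|1-\ell w/X|^{2\theta_n}\leq2$ for large $n$. Use $\log x\leq x-1$ and $e^x-1-x\leq\frac12x^2\max\{1,e^x\}$ to get
\begin{align*}
\log\E^*e^{2V(w)}&\leq2n\theta_n^2\,\E^*\big[y_w(X)^2(1+\ell|w|/|X|)\big]\\
&\ll n\theta_n^2\ell^2\Big(1+\int_{\supp\mu}|x|^{\theta_n-2}\d\lambda(x)\Big)\ll n\theta_n\ell^2\leq1.
\end{align*}
In the second step we split the integral at $|x|=2(R+1)\ell$ and used $|y_w(x)|\ll\ell/|x|$ outside. By \eqref{eq:tilt} and Lemma \ref{lemma:conc} with $r=2\theta_n$,
\[ \E\sum_{k\in J(K)}e^{2h_k+2V_k(w)}=c_n\,\E^*[e^{h+2V(w)};h\leq-K]\ll e^{-K}. \]
The sum on the left is at least $e^{2W_{J(K)}(w)}$, since $x\mapsto x^{2\theta_n}$ is subadditive. The function $\exp(2W_{J(K)}+2C_0|w|^2)$ is subharmonic, so the mean value inequality gives $\E\sup_{B(R)}e^{2W_{J(K)}}\ll e^{-K}$. Markov's inequality completes the proof.
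\end{proof}

\subsection{Proof of Theorem \ref{thm:poisson}}

By passing to subsequences, we may assume that $m\to\infty$ or that $m$ is constant. Suppose first that $m\to\infty$, and take $\ell=n^{-1/2}$.

Let $\varphi$ be real, continuous, and supported in $B(R)$ with $R\geq1$. Put $M^{(n)}:=\sum_i\varphi(\sqrt nX_i)$ and $Y:=\log|X|-\E^*\log|X|$. Since $\E^*[|Y|;|X|\leq R\ell]\ll(\log n)/n$, it follows from \eqref{eq:thin} that
\begin{equation}\label{eq:joint}
\E^*e^{itY/\sqrt n+i\eta\varphi(\sqrt nX)}=1+\frac1n\Big(-\frac{\sigma^2t^2}2+qf(0)\int(e^{i\eta\varphi}-1)\d\lambda+o(1)\Big).
\end{equation}
So Theorem \ref{thm:top} applies with $\mathbf v=0$, where $M$ is the integral of $\varphi$ against a Poisson process of intensity $qf(0)\lambda$. In particular $M_{k_*}^{(n)}\to M$ in distribution. Thus the points $w_i:=\sqrt nX_{i,k_*}$ converge to that Poisson process, and it remains to prove \eqref{eq:pairing}.

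At this scale $\E^*|\xi^{(n)}|^2\leq\theta_n^2\E^*|X|^{-2}\ll\theta_n$. So $\xi^{(n)}$ is negligible, and Lemma \ref{lemma:sub}(i) holds with $V_k$ in place of $E_k$. Let $\eps>0$. By Theorem \ref{thm:top} and Lemma \ref{lemma:sub}(ii), we can choose $K,\delta>0$ so that, for large $n$, with probability at least $1-\eps$,
\[ \sup_{B(2R)}W_{J(K)}\leq-K/4<h_{k_*}-\delta,\qquad\max_{k\neq k_*}h_k\leq h_{k_*}-\delta. \]
We work on this event. The number of $k$ with $h_k>-K$ is tight, so \eqref{eq:triangle} gives
\begin{equation}\label{eq:others}
\sup_{B(2R)}W_{\{k:\,k\neq k_*\}}\leq h_{k_*}-\delta+\op.
\end{equation}

The number $\nu_n$ of points $w_i$ in $B(3R)$ is also tight. Therefore
\[ V_{k_*}(w)-\theta_n\sum_{w_i\in B(3R)}\log|w-w_i| \]
tends to zero in probability in $L^1(B(3R))$. This function is continuous on $B(3R)$, and by \eqref{eq:lapD} its Laplacian there is $O(\theta_n)$. By the mean value property it tends to zero uniformly on $B(2R)$. Since $\nu_n\theta_n\log\theta_n=\op$, we get $W_{\{k_*\}}\geq h_{k_*}-\op$ uniformly on the part of $B(2R)$ outside the disks $B(w_i,\theta_n)$.

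Compare this with \eqref{eq:others}. Except on an event of probability $\eps+o(1)$, we have $|p_{n,k_*}|>|S_n-p_{n,k_*}|$ at $\ell w$ for all $w$ in that region. Each component of the union of the disks which meets $B(R)$ has diameter at most $2\nu_n\theta_n=\op$. By Rouch\'e's theorem, it contains as many points of $\Z_n$ as points $w_i$. There are no other points of $\Z_n$ in $B(R)$. Uniform continuity of $\varphi$ gives \eqref{eq:pairing}.

If $m$ is constant, then $q=1$ and we do not tilt. Take $\Prob^*=\Prob$, $f_n=f$, and $b_n=n\E\log|X|$. Use $\theta_n=n^{-1/2}$ only as a normalizing factor in the definitions of $h$, $D_n$, $V$, and $W_J$. By \eqref{eq:joint}, the $m$ pairs $(h_k,M_k^{(n)})$ converge to iid copies of $(N,M)$, with $N$ and $M$ independent. Also $\E V(w)^2\ll\theta_n^2\log n\to0$, locally uniformly. Hence each $V_k$ tends to zero in $L^2$ of every disk, and $\sup_{B(2R)}V_k\leq\op$ as in Lemma \ref{lemma:sub}. The argument above now applies with $J(K)$ empty. \qed

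\subsection{Proof of Theorem \ref{thm:walls}}

Take $\ell=(n\theta_n)^{-1/2}$. Since $\theta_n\sim\vartheta_n$, it suffices to prove the theorem with $\theta_n$ in place of $\vartheta_n$. For every fixed $\delta>0$,
\[ \theta_n\int_{\ell<|x|<\delta}|x|^{\theta_n-2}\d\lambda=2\pi(\delta^{\theta_n}-\ell^{\theta_n})\longrightarrow2\pi(1-q), \]
while $|x|^{\theta_n}x^{-2}$ has integral zero over the same annulus. Since $f$ is continuous at $0$ and $n\theta_n^2\ell^2=\theta_n$, it follows that
\[ \E^*|\xi^{(n)}|^2\longrightarrow2\pi(1-q)f(0),\qquad\E^*(\xi^{(n)})^2\longrightarrow0. \]
Also $\E^*[N^{(n)}\xi^{(n)}]=O(\sqrt{\theta_n})$, and each term of $\xi^{(n)}$ is bounded by $2\theta_n$. By the Lindeberg theorem, Theorem \ref{thm:top} applies to $\xi^{(n)}$ with $M=\xi_1$ and $\mathbf v=0$.

Fix $R\geq1$, and write $W:=W_{\{1,\ldots,m\}}$. Put
\[ T_{n,K}(w):=\max_{k:\,h_k>-K}\big(h_k+\Re(\xi_k^{(n)}w)\big), \]
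with $T_{n,K}:=-K$ if there is no such $k$. As $n\to\infty$ and then $K\to\infty$, this function converges in distribution to $T$, uniformly on $B(2R)$. Let $\Omega$ be the event that $T_{n,K}>-K/8$ and $W_{J(K)}\leq-K/4$ throughout $B(2R)$. By Lemma \ref{lemma:sub}(ii), $\lim_K\limsup_n\Prob(\Omega^c)=0$.

Fix $K$ and work on $\Omega$. By \eqref{eq:triangle} and Lemma \ref{lemma:sub}(i),
\begin{equation}\label{eq:upper}
\sup_{B(2R)}(W-T_{n,K})\leq\op.
\end{equation}
At a fixed $w\in B(R)$, the numbers $\tau_j+\Re(\xi_jw)$ are almost surely distinct. So the largest of the values $h_k+V_k(w)$ with $h_k>-K$ exceeds the others, and exceeds $W_{J(K)}(w)$, by a gap which is bounded below in probability. A gap $\delta$ corresponds to a factor $e^{\delta/\theta_n}$ between the moduli of the polynomials. Thus $S_n(\ell w)$ is $1+\op$ times its largest term, and
\begin{equation}\label{eq:pointwise}
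W(w)=T_{n,K}(w)+\op.
\end{equation}

Let $0<r\leq1$, and cover $B(R)$ by $O(r^{-2})$ disks of radius $r$ with centers in $B(R)$. The Lipschitz constant $\Lambda_n$ of $T_{n,K}$ is tight. By \eqref{eq:pointwise} at the center and the subharmonicity of $W+C_0|w|^2$, the average of $W-T_{n,K}$ over each disk is at least $-\Lambda_nr-C_0r^2-\op$. Together with \eqref{eq:upper}, this gives
\[ \int_{B(R)}|W-T_{n,K}|\d\lambda\ll\Lambda_nr+r^2+\op. \]
Letting $n\to\infty$, $r\to0$, and $K\to\infty$ in this order, we find that $W\to T$ in distribution in $L^1(B(R))$. Finally, by \eqref{eq:lapD}, every $\varphi\in C_c^\infty(B(R))$ satisfies
\[ \theta_n\sum_{i=1}^n\varphi(z_i^{(n)}/\ell)=\frac1{2\pi}\int W\Delta\varphi\d\lambda+\int\varphi(w)f_n(\ell w)\d\lambda(w). \]
The theorem follows from \eqref{eq:thin} and bounded convergence. \qed

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

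Constants in this section may depend on $\theta$ and $Q$. Write $F:=F_{\theta,Q}$, and put
\[ \tilde F(w):=e^{-\theta Q(w)/2}F(w),\qquad\Phi(w):=\log|\tilde F(w)|. \]
For a Borel set $A\subset\C$, let $F_A$ be the part of \eqref{eq:F} with $\xi_j\in A$, and define $\tilde F_A$ likewise. Then $F_A$ and $F_{A^c}$ are independent. The exponential formula for Poisson processes gives
\begin{equation}\label{eq:cf}
\E\exp\Big(i\Re\sum_lt_lF_A(w_l)\Big)=\exp\Big(-c_\theta\,\E\Big[\Big|\sum_lt_le^{\xi w_l}\Big|^\theta;\xi\in A\Big]\Big),
\end{equation}
where $c_\theta:=\int_\R\E[1-\cos(e^{x/\theta}\Re\zeta_1)]e^{-x}\d x\in(0,\infty)$. In particular, every $\tilde F(w)$ has the law of the isotropic stable variable $Z$ with characteristic function $e^{-c_\theta|t|^\theta}$. This variable has a bounded density, and $\Prob(|Z|>x)\leq Cx^{-\theta}$ \cite{SaT}. Hence $\log^2|Z|$ and $|Z|^{\pm\theta/2}$ are integrable.

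\subsection{Stationarity}

Let $u\in\C$. Weighting the law of $\xi$ by $\exp(\theta\Re(\xi u)-\theta^2Q(u)/2)$ translates it by $s_u:=\theta\,\E[\xi\Re(\xi u)]$. By \eqref{eq:cf}, the process $F(u+w)$ therefore has the law of $e^{\theta Q(u)/2+s_uw}F(w)$. So the zeros are stationary. Since
\[ \tfrac\theta2Q(u+w)=\tfrac\theta2Q(u)+\Re(s_uw)+\tfrac\theta2Q(w), \]
the field $\Phi$ is stationary too. As $\Delta Q=2\E|\xi|^2$, we have for $\varphi\in C_c^\infty(\C)$
\begin{equation}\label{eq:linear}
\int\varphi\d\Z_{\theta,Q}=\frac{\theta\,\E|\xi|^2}{2\pi}\int\varphi\d\lambda+\frac1{2\pi}\int\Phi\,\Delta\varphi\d\lambda.
\end{equation}
The last term has mean zero, which gives the intensity. From now on $Q$ is positive definite.

\subsection{Variance and rigidity}

Let $u\neq0$ and $A:=\{x:\Re(xu)\leq\theta Q(u)/2\}$. Put
\[ \eps:=\Prob(\xi\notin A)\leq\min\{1/2,e^{-\theta^2Q(u)/8}\}. \]
Under the weighting above, $\Re(\xi u)$ has mean $\theta Q(u)$, so $A$ has probability $\eps$. By \eqref{eq:cf}, each of the pairs $(\tilde F_A(0),\tilde F_{A^c}(0))$ and $(\tilde F_{A^c}(u),\tilde F_A(u))$ has the law of $((1-\eps)^{1/\theta}Z,\eps^{1/\theta}Z')$, where $Z'$ is an independent copy of $Z$.

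For all $r>0$ we have $\E\log^2|1+r\zeta_1|\leq Cr^{\theta/2}$. Indeed, the left side is $O(r^2)$ near zero, is locally bounded, and is $O(\log^2r)$ near infinity. The ratio $Z'/Z$ is rotationally invariant and has a finite moment of order $\theta/2$. It follows that
\[ \E\big(\Phi(0)-\log|\tilde F_A(0)|\big)^2=\E\big(\Phi(u)-\log|\tilde F_{A^c}(u)|\big)^2\leq C\eps^{1/2}. \]
The two approximating variables are independent, and so
\[ |\Cov(\Phi(0),\Phi(u))|\leq C\eps^{1/4}\leq Ce^{-\theta^2Q(u)/32}. \]
The right side is integrable in $u$. The variance bound follows from \eqref{eq:linear} and Young's inequality.

Rigidity now follows by the argument of Ghosh and Peres \cite{GP}. Let $D$ be a bounded Borel set. Take $\varphi=1$ near the origin, and put $\varphi_R:=\varphi(\cdot/R)$. For large $R$,
\[ \Z_{\theta,Q}(D)=\int\varphi_R\d\Z_{\theta,Q}-\int_{D^c}\varphi_R\d\Z_{\theta,Q}. \]
The first integral has variance $O(R^{-2})$. So $\Z_{\theta,Q}(D)$ is a limit in probability of functions of the zeros outside $D$.

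\subsection{The hole probability}

\begin{lemma}\label{lemma:small}
For each $k$ there are $d_k$ and $C_k$ such that $\E\prod_{l=1}^k|\tilde F(w_l)|^{-1}\leq C_k$ whenever $w_1,\ldots,w_k$ are at mutual distance at least $d_k$.
\end{lemma}

\begin{proof}
Let $t\in\C^k$, and choose $j$ with $|t_j|$ maximal. Let $\E'$ denote expectation under the weighting above with $u=w_j$. Then
\[ \E\Big|\sum_lt_le^{\xi w_l-\theta Q(w_l)/2}\Big|^\theta=\E'\Big|t_j+\sum_{l\neq j}t_lY_l\Big|^\theta, \]
where $\log|Y_l|$ is normal with mean $-\theta Q(w_l-w_j)/2$ and variance $Q(w_l-w_j)$. If $d_k$ is large, then with probability at least $1/2$ all the $|Y_l|$ are at most $1/(2k)$. The right side is then at least $\frac12|t_j/2|^\theta$. By \eqref{eq:cf} and Fourier inversion, the vector $(\tilde F(w_l))_{l\leq k}$ and all its subvectors have densities bounded in terms of $k$. Now bound each factor $|x|^{-1}$ by $1+|x|^{-1}\one_{|x|\leq1}$, expand the product, and use that $|x|^{-1}$ is locally integrable on $\C$.
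\end{proof}

Let $\mathcal E_R:=\{w:Q(w)\leq R^2\}$, and fix $\eps\in(0,1)$.

\emph{Upper bound.} Let $\Gamma$ be a conformal map from the unit disk onto the interior of $\mathcal E_1$ with $\Gamma(0)=0$. It extends to a homeomorphism of the closures. Put $\bar\Phi:=\int_\T\Phi(R\Gamma(s))\d s$, where $ds$ is normalized arc length. If $F$ has no zeros in $\mathcal E_R$, then $\log|F|$ is harmonic there, so
\[ \Phi(0)=\tfrac12\theta R^2+\bar\Phi. \]
Fix $k>\theta/\eps$. For large $R$, the points $R\Gamma(se^{2\pi il/k})$, $1\leq l\leq k$, are at mutual distance at least $d_k$ for every $s\in\T$. By Jensen's inequality and Lemma \ref{lemma:small},
\[ \E e^{-k\bar\Phi}\leq\int_\T\E\prod_{l=1}^k\big|\tilde F(R\Gamma(se^{2\pi il/k}))\big|^{-1}\d s\leq C_k. \]
The hole probability is therefore at most
\[ \Prob\big(\Phi(0)\geq\tfrac12(1-\eps)\theta R^2\big)+\Prob\big(\bar\Phi\leq-\tfrac12\eps\theta R^2\big)\leq Ce^{-(1-\eps)\theta^2R^2/2}+C_ke^{-\theta^2R^2/2}. \]

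\emph{Lower bound.} Call an index $j$ \emph{large} if $\tau_j>\theta^2R^2/2+2\eps\theta R^2$ and $|\xi_j|\leq1$. The number of large indices is Poisson with mean $c\exp(-\theta^2R^2/2-2\eps\theta R^2)$, where $c>0$. The sum $F^\circ$ of the other terms of \eqref{eq:F} is independent of the large terms, and it equals $F$ with probability tending to one as $R\to\infty$. Since $|F|^{\theta/2}$ is subharmonic and $\E|F(w)|^{\theta/2}=Ce^{\theta^2Q(w)/4}$,
\[ \E\sup_{\mathcal E_R}|F|^{\theta/2}\leq\frac1\pi\int_{\mathcal E_R+B(1)}\E|F|^{\theta/2}\d\lambda\leq e^{\theta^2R^2/4+O(R)}. \]
By Markov's inequality, $\sup_{\mathcal E_R}|F^\circ|\leq e^{\theta R^2/2+\eps R^2}$ with probability tending to one. If in addition there is exactly one large index, its term has modulus at least $e^{\theta R^2/2+2\eps R^2-O(R)}$ on $\mathcal E_R$, and $F$ has no zeros there. So for large $R$ the hole probability is at least $\frac c2\exp(-\theta^2R^2/2-2\eps\theta R^2)$.

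Letting $\eps\to0$ in the two bounds completes the proof. \qed

\appendix

\section{Regular points}

\begin{lemma}\label{lemma:regular}
Let $\mu$ be a compactly supported probability measure on $\C$.
\begin{enumerate}[(i)]
\item If $\mu$ has a density, then \eqref{eq:Q} is positive definite at every regular point. If the density is bounded, then every point is regular.
\item If $\supp\mu$ has at least three points, then almost every $z$ is regular and has the property that \eqref{eq:Q} is nonzero for all $\theta\in(0,2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that a nonconstant real analytic function on a domain has level sets of measure zero. For (i), apply this to $x\mapsto\Re(w/(z-x))-c\log|z-x|$ with $w\neq0$, and to $x\mapsto|z-x|^{is}e^{ij\arg(z-x)}$. The moment condition is clear for a bounded density.

For (ii), the moment condition holds almost everywhere by Fubini's theorem, applied to a sequence of exponents $t$ tending to zero. Let $x_0,x_1,x_2$ be distinct points of $\supp\mu$, and cover $\C\setminus\{x_0,x_1,x_2\}$ by countably many disks contained in it. On each disk choose branches
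\[ u_l(z)+iv_l(z)=\log\frac{z-x_l}{z-x_0},\qquad l=1,2. \]
Suppose the second condition in Definition \ref{def:regular} fails at $z$ for $(s,j)$. By continuity, the function there is constant on $\supp\mu\setminus\{z\}$. Hence $su_l(z)+jv_l(z)=2\pi n_l$ for some integers $n_1,n_2$. If $(j,n_1,n_2)=0$, then $s\neq0$, and $z$ lies on the line $u_1=0$. Otherwise, eliminating $s$ gives
\begin{equation}\label{eq:analytic}
u_2(z)(2\pi n_1-jv_1(z))=u_1(z)(2\pi n_2-jv_2(z)).
\end{equation}
There are countably many such equations, so it suffices to show that none holds identically on a disk. An identity would persist under continuation along paths. A loop around $x_1$ alone changes $v_1$ by $2\pi$ and leaves the other functions unchanged, which forces $j=0$. Then $n_1u_2\equiv n_2u_1$, and letting $z\to x_1$ and $z\to x_2$ forces $n_1=n_2=0$. This is a contradiction, so almost every $z$ is regular.

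Finally, if \eqref{eq:Q} vanishes identically, then $(z-x)^{-1}$ is an affine function of $\log|z-x|$ on $\supp\mu\setminus\{z\}$. Then the determinant with rows $(1,\log|z-x_l|,(z-x_l)^{-1})$, $l=0,1,2$, is zero. Near $x_0$ this determinant has the form $C_1+C_2\log|z-x_0|+C_3/(z-x_0)$, where the $C_i$ are smooth and $C_2(x_0)\neq0$. It is unbounded, whether or not $C_3(x_0)=0$. So it is a nonconstant real analytic function of $z$, and it vanishes only on a null set.
\end{proof}

\end{document}
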